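# Convex Learning from Noisy Labels: Surrogate Dimension Equals Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent algorithms for learning from noisy labels usually fit one real-valued function per class. With clean labels, convex surrogates with far fewer outputs often suffice. We determine how many outputs are needed to tolerate class-conditional noise. Consider any continuous performance measure of the confusion matrix, decomposable or not. We prove that the smallest regret achievable by $d$-dimensional convex surrogates, for generic class probabilities and the worst invertible noise matrix, *equals* the smallest regret achievable from $d$ adaptive linear queries to the clean class probabilities. With $n$ classes of prior at least $1/(2n)$, it follows that $\Theta(\log n/\log\log n)$ outputs are necessary and sufficient for any fixed regret under the 0-1 loss, the Q-mean and the Micro $F_1$. We also show that arbitrarily small noise can remove the entire dimension saving of a surrogate. Ordinal regression needs one output with clean labels. Under any invertible noise matrix with positive entries, it needs exactly $\lceil\log_2 n\rceil$ outputs for generic consistency and exactly $n-1$ for calibration.

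## 1 INTRODUCTION

Class-conditional label noise can be undone when the noise matrix $\mathbf T$ is known and invertible. Zhang and Agarwal (2024) showed that this remains true for non-decomposable performance measures such as the H-mean, Q-mean, G-mean and Micro $F_1$. Their algorithms have two stages. The first fits all $n$ noisy class probabilities, typically by minimizing a convex surrogate loss. The second uses $\mathbf T$ to turn the fitted model into a classifier.

The first stage learns $n-1$ real-valued functions. With clean labels one can often use far fewer, and the convex calibration dimension measures how few (Ramaswamy and Agarwal, 2016). For example, ordinal regression needs a single output for every $n$. Such savings need not survive noise, since correcting a surrogate by $\mathbf T^{-1}$ introduces negative weights and can destroy convexity. How many outputs does convex learning need when the labels are noisy?

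Suppose that, at an instance, one could ask for the conditional expectations of $d$ functions of the clean label, each chosen after seeing the earlier answers. We prove that $d$ outputs, if they must suffice for every invertible noise matrix, are exactly as powerful as $d$ such queries. Table 1 lists the consequences.

**Table 1: Number of Outputs Needed by Convex Surrogates Under Label Noise**

| Performance measure | Guarantee | Noise matrix | Outputs |
|---|---|---|---|
| Any continuous measure | Regret $\epsilon$ | Worst invertible | Number of adaptive linear queries |
| 0-1, Q-mean, Micro $F_1$ | Fixed $\epsilon<1$ | Worst invertible | $\Theta(\log n/\log\log n)$ |
| G-mean | Fixed $\epsilon<1$ | Worst invertible | $n^{\Theta(1)}$ |
| H-mean | Fixed $\epsilon<1/2$ | Worst invertible | $\Theta(n)$ |
| Absolute error | Generic consistency | Any positive invertible | $\lceil\log_2 n\rceil$ |
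| Absolute error | Calibration | Any positive invertible | $n-1$ |

The contributions are as follows.

- **Algorithms:** We turn any finite tree of linear queries of depth $d$ into a $d$-dimensional convex surrogate for noisy labels.
- **Characterization:** We prove the converse. Under heavy noise, every $d$-dimensional convex surrogate can be simulated by $d$ queries. No smoothness is assumed, and minimizers need not exist.
- **Small noise:** We give two lower bounds that hold at every positive noise level. Both are exact for ordinal regression.

### 1.1 Related Work

**Consistent learning from noisy labels.** Noise corrections for loss-based measures were developed by Natarajan et al. (2013), Patrini et al. (2017), van Rooyen and Williamson (2018) and Zhang et al. (2021). Zhang and Agarwal (2024) treat non-decomposable measures, building on Narasimhan et al. (2015). We reuse their correction of the confusion matrix. The negative result of Long and Servedio (2010) concerns a restricted function class, whereas our lower bounds allow all measurable functions.

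**Dimension of convex surrogates.** Ramaswamy and Agarwal (2016), Agarwal and Agarwal (2015) and Finocchiaro et al. (2021) relate surrogate dimension to the sets of distributions that share a minimizer. Our Lemma 12 is a version of their observation that these sets contain flats of small codimension. Ramaswamy et al. (2018) and Nueve et al. (2024) construct surrogates with very few outputs, and Zhang (2026) bounds the dimension for the multi-label $F_1$ loss. Khurana et al. (2025) study the gap between correct minimizers and calibration for differentiable surrogates. These works use clean labels. We know of no earlier lower bound on dimension that is caused by label noise.

**Statistical queries and adaptive measurements.** Kearns (1998) showed that statistical query algorithms tolerate label noise, and Blum et al. (2003) showed that the converse fails for general learners. Our result is an analogue for convex surrogates, with exact queries asked at a single instance, and here the converse holds. Adaptive linear queries are the standard model of information-based complexity (Traub et al., 1988). Locating a heavy coordinate through a weighted mean of indices, as in Section 6, is an idea used by Indyk et al. (2011).

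### 1.2 Organization and Notation

**Organization.** Section 2 gives the definitions. Section 3 builds surrogates from queries, and Section 4 proves the converse. Section 5 treats small noise, and Section 6 treats specific non-decomposable measures. Section 7 concludes. Proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$. The probability simplex is $\Delta_n$, with vertices $e_y$, affine hull $\mathbb A$ and direction space $V=\{w:\sum_y w_y=0\}$. The norm $\|\cdot\|$ and all distances are entrywise $\ell_1$. The relative interior of a convex set is denoted by $\operatorname{ri}$.

## 2 PRELIMINARIES AND BACKGROUND

**Noisy labels.** A distribution $D$ on $\mathcal X\times[n]$ has class probability function $\eta:\mathcal X\to\Delta_n$. The instance space is arbitrary. The learner observes $(X,\tilde Y)$, where $\mathbf P(\tilde Y=i\mid Y=y,X)=T_{iy}$. The noisy class probabilities are therefore $\mathbf T\eta(x)$.

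**Performance measures.** A randomized classifier $h:\mathcal X\to\Delta_k$ has confusion matrix $\mathbf C^D[h]=\mathbf E[\eta(X)h(X)^\top]$. Its performance is $\Psi_D[h]=\psi(\mathbf C^D[h])$, with lower values better. Its regret is $\Psi_D[h]-\Psi_D^*$, where $\Psi^*_D=\inf_h\Psi_D[h]$.

Fix $\pi_0\in[0,1/n)$. We consider distributions whose class priors are all at least $\pi_0$. We assume only that $\psi$ is continuous on the corresponding compact set of confusion matrices, and write $\omega$ for its modulus of continuity. For loss-based measures $\psi(\mathbf C)=\langle\mathbf L,\mathbf C\rangle$ we may take $\pi_0=0$.

**Example 1 (Non-decomposable measures).** Let $r_y=C_{yy}/\sum_aC_{ya}$ be the recall of class $y$. The following losses are continuous when $\pi_0>0$:
$$\text{H-mean: }1-\frac{n}{\sum_y1/r_y},\qquad \text{G-mean: }1-\prod_y r_y^{1/n},\qquad\text{Q-mean: }\Big(\frac1n\sum_y(1-r_y)^2\Big)^{1/2},$$
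$$\text{Micro }F_1:\ 1-\frac{2\sum_{y\ge2}C_{yy}}{2-\sum_aC_{1a}-\sum_yC_{y1}}.$$

**Definition 1 (Convex surrogate).** A $d$-dimensional convex surrogate is a map $\phi:U\to\mathbb R^n_+$ with convex components, on a nonempty convex set $U\subseteq\mathbb R^d$. Here $\phi_i(u)$ is the loss of output $u$ on noisy label $i$. Its conditional regret is
$$R(u,p)=\langle\mathbf Tp,\phi(u)\rangle-\inf_{u'\in U}\langle\mathbf Tp,\phi(u')\rangle .$$
A sequence of functions $f_m:\mathcal X\to U$ is *minimizing* if $\mathbf E\,R(f_m(X),\eta(X))\to0$.

**Learning goal.** The second stage may post-process the learned function in any way. For a function $f$ on $\mathcal X$, define
$$\operatorname{gap}_D(f)=\inf_g\Psi_D[g\circ f]-\Psi_D^*,$$
where $g$ ranges over measurable maps into $\Delta_k$. Call $N\subset\mathbb A$ *negligible* if it is the zero set of a polynomial that does not vanish identically on $\mathbb A$. A finite union of hyperplanes is an example.

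**Definition 2 (Best regret with $d$ outputs).**
$$S_d(\psi,\mathbf T)=\inf_{\phi,N}\ \sup_{D,\,(f_m)}\ \limsup_{m\to\infty}\operatorname{gap}_D(f_m).$$
The infimum is over $d$-dimensional convex surrogates and negligible sets, both of which may depend on $\psi$ and $\mathbf T$. The supremum is over distributions with $\mathbf P(\eta(X)\in N)=0$ and their minimizing sequences.

Allowing the exceptional set $N$ strengthens our lower bounds. In the upper bound it can be removed by randomization (Theorem 5).

**Definition 3 (Best regret with $d$ queries).** A *$d$-query plan* chooses $d$ vectors $c\in\mathbb R^n$ in turn, and for each receives the answer $\langle c,p\rangle$ about an unknown $p\in\Delta_n$. Each vector is an arbitrary deterministic function of the earlier answers. The list of answers is the *transcript* $\tau(p)$, and the nonempty level sets of $\tau$ are the *cells*. Define
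$$Q_d(\psi)=\inf_{\text{plans}}\ \sup_D\operatorname{gap}_D(\tau\circ\eta),$$
where $D$ ranges over distributions on finite instance spaces.

The quantity $Q_d$ involves neither noise nor convex losses.

## 3 NOISE-CORRECTED SURROGATES FROM QUERIES

A *finite tree* is a plan in which each node has a query $c$ and finitely many thresholds. The interval between thresholds that contains the answer selects the child. All leaves have depth $d$.

**Noise-corrected queries.** Put $\tilde c=(\mathbf T^\top)^{-1}c$, so that $\langle\tilde c,\mathbf Tp\rangle=\langle c,p\rangle$. Since $\mathbf T^\top\mathbf 1=\mathbf 1$, we can rescale and shift each query, along with its thresholds, so that $\tilde c\in(0,1)^n$. The thresholds then cut $[0,1]$ into intervals.

**The surrogate.** A leaf has the zero surrogate. At any other node, let $\phi^I$ be the surrogate of the child selected by the interval $I=[\alpha,\beta]$. For $u_1\in I$, define
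$$\phi_i(u_1,u')=(u_1-\tilde c_i)^2+\tfrac1{100}\,(u_1-\alpha)^2(\beta-u_1)^2\,\phi^I_i(u').\tag{1}$$
At the root this gives a surrogate on $U=[0,1]^d$. The first coordinate selects a child, and the remaining coordinates are shared by all children. The weight on a child vanishes to second order at the thresholds, which is what allows the pieces to join into a convex function. Let $\operatorname{leaf}(u)$ be the leaf reached by treating the coordinates of $u$ as answers.

**Proposition 4 (A convex surrogate executes the tree).** The surrogate (1) is convex. If no answer on the path of $p$ equals a threshold, there is $\gamma(p)>0$ such that $R(u,p)<\gamma(p)$ implies that $\operatorname{leaf}(u)$ is the leaf of $p$.

> **Algorithm 1: Noise-Corrected Query Surrogate**
>
> 1. **Input:** a measure $\psi$, extended continuously to all matrices; a finite tree; $\mathbf T$; a noisy sample split into halves $\tilde S_1,\tilde S_2$.
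> 2. Fit $f:\mathcal X\to[0,1]^d$ on $\tilde S_1$ with the surrogate (1).
> 3. Let $\hat{\mathbf J}$ be the empirical joint distribution of $(\tilde Y,\operatorname{leaf}(f(X)))$ on $\tilde S_2$.
> 4. Find a row-stochastic matrix $\boldsymbol\Gamma$ minimizing $\psi(\mathbf T^{-1}\hat{\mathbf J}\boldsymbol\Gamma)$.
> 5. **Output:** the classifier that predicts according to row $\operatorname{leaf}(f(x))$ of $\boldsymbol\Gamma$.

**Theorem 5 (Surrogates match queries).** For every invertible $\mathbf T$, we have $S_d(\psi,\mathbf T)\le Q_d(\psi)$.

Moreover, for every $\epsilon>0$ there is a tree of depth $d$ with random thresholds such that, for every $D$, the following holds almost surely over the thresholds. If the expected conditional regret of the function fitted in Step 2 tends to zero in probability, then Algorithm 1 has regret at most $Q_d(\psi)+\epsilon$ with probability tending to one.

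## 4 QUERIES FROM NOISE-TOLERANT SURROGATES

With clean labels, surrogates can do more than queries. The absolute loss finds a median with one output, which no single linear query can do when $n\ge3$. We now show that heavy noise removes every such advantage.

Say that $\mathbf T$ has *contrast at most $\theta$* if its entries are positive and $T_{iy}\le(1+\theta)T_{iy'}$ for all $i,y,y'$. For $0<\rho<1$, the symmetric noise matrix $(1-\rho)\mathbf I+\frac\rho n\mathbf 1\mathbf 1^\top$ is invertible and has contrast $n(1-\rho)/\rho$.

**Theorem 6 (Simulation of a convex surrogate).** Let $r>0$, and let $P\subseteq\Delta_n$ be a nonempty compact convex set whose points have all coordinates at least $(d+2)r$. Suppose $\mathbf T$ has contrast at most $(r/100)^{d+1}$. Let $\phi$ be a $d$-dimensional convex surrogate and let $N$ be negligible.

Then there is a $d$-query plan on $P$ with the following property. For each cell $\Sigma$ there is a single sequence $(u_m)$ in $U$ such that every $p\in\Sigma$ lies within $(d+2)r$ of a point $z\in\Delta_n\setminus N$ with $R(u_m,z)\to0$.

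**Idea behind the simulation.** The Bayes risk of the surrogate is affine along a flat of codimension at most $d$ through each point. Under heavy noise these flats extend far beyond the clean simplex. A convex function that is affine along long segments is nearly a cylinder, as in the theorem of Hartman and Nirenberg (1959). The flats therefore nearly share a normal vector, which becomes the first query. Given its answer, we pass to a thinner sublevel set and find a new shared normal. A flat of codimension $d$ cannot have $d+1$ independent normals, so the process stops.

**Theorem 7 (Surrogate dimension equals query complexity).** For every continuous performance measure $\psi$ and every $d$,
$$\sup_{\mathbf T\text{ invertible}}S_d(\psi,\mathbf T)=Q_d(\psi).$$
More precisely, let $\sigma\in(0,1)$, and let $\mathbf T$ be invertible with contrast at most $\big(\frac{\sigma(1/n-\pi_0)}{100(d+2)}\big)^{d+1}$. Then
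$$Q_d(\psi)-2\omega(3\sigma)\le S_d(\psi,\mathbf T)\le Q_d(\psi).$$

## 5 CONSISTENCY UNDER ARBITRARILY SMALL NOISE

In this section $\psi$ is given by a loss matrix $\mathbf L$ with columns $\ell_a$, and $\pi_0=0$. Write $\operatorname{opt}(p)=\arg\min_a\langle p,\ell_a\rangle$.

Near a point where all predictions tie, the decision problem contains a tiny copy of itself. For that copy, even slight noise is heavy.

**Theorem 8 (Characterization at every noise level).** Suppose all predictions are optimal at some $p_0\in\Delta_n$. For every invertible $\mathbf T$ with positive entries, $S_d(\mathbf L,\mathbf T)=0$ if and only if $Q_d(\mathbf L)=0$.

The hypothesis holds for the 0-1, top-$k$ and Hamming losses and for the absolute error.

The classical notion of calibration asks for more, since it fixes the decoder and allows no exceptional set. A surrogate with a decoder $\operatorname{pred}:U\to[k]$ is *calibrated* if
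$$\inf\{R(u,p):\operatorname{pred}(u)\notin\operatorname{opt}(p)\}>0\qquad\text{for all }p\in\Delta_n .$$
This is necessary for any distribution-free bound on the regret of the decoded classifier that vanishes with the surrogate regret.

**Theorem 9 (Chains of ties).** Let $\mathbf T$ have positive entries, and let each prediction be uniquely optimal somewhere. If there are $p_0,\dots,p_h\in\Delta_n$ with
$$\operatorname{opt}(p_0)\supsetneq\operatorname{opt}(p_1)\supsetneq\dots\supsetneq\operatorname{opt}(p_h),$$
then every calibrated convex surrogate has dimension at least $h$.

**Theorem 10 (Ordinal regression).** Let $L_{ya}=|y-a|$ on $[n]\times[n]$, and let $\mathbf T$ be invertible with positive entries.

(a) $S_d(\mathbf L,\mathbf T)=0$ if and only if $d\ge\lceil\log_2n\rceil$.

(b) A calibrated $d$-dimensional convex surrogate exists if and only if $d\ge n-1$.

For $\mathbf T=\mathbf I$, the one-dimensional surrogate $|u-y|$ is calibrated (Ramaswamy and Agarwal, 2016). Arbitrarily small noise therefore raises the convex calibration dimension from $1$ to its largest possible value.

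Theorem 9 also applies inside bisection methods for ratio-of-linear measures. The measure $\mathbf E|Y-\hat Y|/\mathbf E[Y+\hat Y]$ leads to the losses $|y-a|-\gamma(y+a)$ with $0\le\gamma<1$. These are quantile losses, and the points $p_j=\frac{1+\gamma}2e_1+\frac{1-\gamma}2e_{n-j}$ show that each needs $n-1$ outputs under noise.

## 6 NON-DECOMPOSABLE MEASURES WITH MANY CLASSES

Take $\pi_0=1/(2n)$. Let $d_\epsilon(\psi)$ be the least $d$ such that $S_d(\psi,\mathbf T)\le\epsilon$ for all invertible $\mathbf T$. By Theorem 7, this is the least $d$ with $Q_d(\psi)\le\epsilon$.

**Theorem 11 (Outputs needed for a fixed regret).** Fix $\epsilon\in(0,1)$ and let $n\to\infty$. Constants may depend on $\epsilon$.

(a) For the 0-1 loss, the Q-mean and the Micro $F_1$, $d_\epsilon=\Theta(\log n/\log\log n)$.

(b) For the G-mean, $d_\epsilon=n^{\Theta(1)}$.

(c) For the H-mean with $\epsilon<1/2$, $d_\epsilon=\Theta(n)$.

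The upper bound in (a) is asymptotically smaller than the $\log_2n$ outputs of a binary output code. The lower bound reflects a real cost of noise. With clean labels one output gives 0-1 regret at most $1/2$, because a label of probability above $1/2$ is the unique median. We do not attribute (b) and (c) to noise. They show that the measures in Example 1 differ exponentially in the number of outputs they need.

## 7 CONCLUSION

Convex surrogates that must cope with every invertible noise matrix have exactly the power of adaptive linear queries, with one output per query. This holds for every continuous performance measure. For ordinal regression, a loss of power occurs at every positive noise level.

Two questions remain open. The general converse uses heavy noise, and we have not determined $S_d(\psi,\mathbf T)$ at a fixed moderate noise level. Also, the weights in (1) decrease at least geometrically with depth. Our construction establishes consistency, and we make no claim that it is sample-efficient.

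## A Proofs

### A.1 Proofs for Section 3

**Proof of Proposition 4.**

*Convexity.* We prove the following by induction on depth. Each $\phi_i$ is continuously differentiable with values in $[0,2]$. Its restriction $g$ to any line is piecewise polynomial and satisfies $(g')^2\le8g''$ on each piece. These properties imply convexity, and they hold at a leaf.

Put $\delta=1/100$ and $b(t)=(t-\alpha)^2(\beta-t)^2$. On $[\alpha,\beta]\subseteq[0,1]$,
$$b\le\tfrac1{16},\qquad|b'|\le2\sqrt b\le\tfrac12,\qquad b''\ge-1.$$
Both $b$ and $b'$ vanish at the endpoints. Hence (1) is continuously differentiable, with values in $[0,2]$.

On a piece of a line, (1) has the form $h=(u_1-\tilde c_i)^2+\delta\,b(u_1)g$. Here $u_1$ moves at a constant speed $\xi$, and $g$ is the restriction of the child's surrogate. By induction,
$$|2b'\xi g'|\le4|\xi|\sqrt{8bg''}\le64\xi^2+\tfrac12bg''.$$
Therefore
$$h''=2\xi^2+\delta\,(b''\xi^2g+2b'\xi g'+bg'')\ge\xi^2+\tfrac\delta2bg''.$$
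Also $|h'|\le(2+\delta)|\xi|+\delta b\sqrt{8g''}$. By Cauchy–Schwarz,
$$(h')^2\le\big((2+\delta)^2+16\delta b\big)\big(\xi^2+\tfrac\delta2bg''\big)\le8h''.$$

*Minimizers.* Let $v=\langle c,p\rangle\in(\alpha,\beta)$, and let $s>0$ be its distance to the nearer endpoint. Up to an additive constant, the expected loss is $(u_1-v)^2$ plus the nonnegative child term. This is at least $s^2$ when $u_1\notin(\alpha,\beta)$, and at most $2\delta s^2$ when $u_1=v$.

So every minimizer has $u_1\in(\alpha,\beta)$. There $b(u_1)>0$, so $u'$ minimizes the expected loss of the correct child. By induction, all minimizers lie in the open box formed by the intervals on the path of $p$. Let $\gamma(p)$ be the minimum of $R(\cdot,p)$ on the complement of this box in $[0,1]^d$. It is positive by compactness. ∎

**Proof of Theorem 5.** Take a plan whose worst-case gap is at most $Q_d(\psi)+\epsilon/2$. Choose $\sigma\in(0,1)$ with $2\omega(3\sigma)<\epsilon/2$, and put $r=\sigma(1/n-\pi_0)/2$.

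*Step 1: a finite tree.* We construct a tree of depth $d$ and assign a cell $\Sigma_\lambda$ of the plan to each leaf $\lambda$, so that every $p$ reaching $\lambda$ is within $r$ of $\Sigma_\lambda$.

Let $\Sigma$ be the nonempty set of points giving some fixed first $j$ answers. It is compact and convex. We show by downward induction on $j$ that a tree of depth $d-j$ works on a neighborhood of $\Sigma$ in $\Delta_n$. For $j=d$, take the $r$-neighborhood.

For $j<d$, let $c$ be the next query, and let $J$ be the compact interval of its answers on $\Sigma$. For each $v\in J$, induction gives a tree that works on a neighborhood $O_v$ of $\Sigma\cap\{\langle c,\cdot\rangle=v\}$. By compactness, there is $\delta_v>0$ such that
$$\operatorname{dist}(p,\Sigma)<\delta_v\ \text{ and }\ |\langle c,p\rangle-v|<\delta_v\quad\Longrightarrow\quad p\in O_v .$$
Finitely many of the intervals $(v-\delta_v,v+\delta_v)$ cover a compact interval containing $J$ in its interior. Cut that interval into closed pieces, each inside one member of the cover, and attach the corresponding trees. The result works near $\Sigma$.

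The tree still works after small changes to its thresholds. Draw these changes from a continuous distribution. Almost surely, the points at which some query equals one of its thresholds form a negligible set $N$. For any fixed $D$, each variable $\langle c,\eta(X)\rangle$ has countably many atoms, so also $\mathbf P(\eta(X)\in N)=0$ almost surely.

*Step 2: the leaf is informative enough.* Let $\lambda(x)$ be the leaf of $\eta(x)$. Replace $\eta(x)$ by the nearest point of a fixed finite $r$-net of $\Sigma_{\lambda(x)}$, which moves it by at most $2r$. Then scale all masses by $1-\sigma$, and add one instance of mass $\sigma$ with uniform class probabilities. Call the result $D'$.

The priors of $D'$ are at least $(1-\sigma)\pi_0-2r+\sigma/n=\pi_0$. Its class probabilities take finitely many values, so the guarantee of the plan applies after merging instances with equal values. On the original instances, the new transcript is a function of $\lambda(x)$. The confusion matrix of any classifier changes by at most $2r+2\sigma\le3\sigma$. Hence
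$$\operatorname{gap}_D(\lambda)\le Q_d(\psi)+\epsilon/2+2\omega(3\sigma)<Q_d(\psi)+\epsilon.$$

*Step 3: learning the leaf.* Suppose $\mathbf P(\eta(X)\in N)=0$. Proposition 4 and Markov's inequality give, for all $s>0$,
$$\mathbf P\big(\operatorname{leaf}(f(X))\ne\lambda(X)\big)\le\mathbf P\big(\gamma(\eta(X))\le s\big)+\mathbf E\,R(f(X),\eta(X))/s.$$
The left side therefore tends to zero along minimizing sequences. By continuity of $\psi$, $S_d\le Q_d+\epsilon$, and $\epsilon$ was arbitrary.

Finally, there are finitely many leaves. So $\mathbf T^{-1}\hat{\mathbf J}$ approaches the joint law of $(Y,\operatorname{leaf}(f(X)))$ in probability, at a rate independent of $f$. Since $\psi$ is uniformly continuous on bounded sets, Step 4 of the algorithm is asymptotically optimal among post-processings of the leaf. ∎

### A.2 Proofs for Section 4

Suppose $\mathbf T$ has positive entries. Define
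$$\Omega=\{z\in\mathbb A:\mathbf Tz>0\},\qquad G(z)=-\inf_{u\in U}\langle\mathbf Tz,\phi(u)\rangle .$$
The set $\Omega$ is convex, is open in $\mathbb A$, and contains $\Delta_n$. The function $G$ is finite and convex on $\Omega$, hence continuous. We define $R(u,z)$ on $\Omega$ by the same formula as before.

Call a subspace $K\subseteq V$ *flat at $z$* if
$$G(z+w)+G(z-w)=2G(z)\qquad\text{whenever }w\in K\text{ and }z\pm w\in\Omega.\tag{2}$$

**Lemma 12 (Existence of flats).** Every $z\in\Omega$ has a flat subspace of codimension at most $d$ in $V$.

**Proof of Lemma 12.** We use Theorem 16.4 of Rockafellar (1970). If the domains of finitely many proper convex functions have a common relative interior point, then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained.

Put $q=\mathbf Tz$, and apply this theorem at the origin to the functions $q_i\phi_i$ with domain $U$. It gives $\mu_i\in\mathbb R^d$ and $\beta_i\in\mathbb R$ with
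$$s_i(u):=\phi_i(u)-\beta_i-\langle\mu_i,u\rangle\ge0,\qquad\sum_iq_i\mu_i=0,\qquad\langle q,\beta\rangle=-G(z).$$
Thus $R(u,z)=\langle q,s(u)\rangle$. Since $q>0$, there is a sequence along which $s(u)\to0$.

Let $K=\{w\in V:\sum_i(\mathbf Tw)_i\mu_i=0\}$. For $z'\in(z+K)\cap\Omega$, the expected loss is $\langle\mathbf Tz',\beta+s(u)\rangle$. Its infimum is $\langle\mathbf Tz',\beta\rangle$, which is affine in $z'$. ∎

**Proof of Theorem 6.** Put $\theta=(r/100)^{d+1}$. We use two elementary facts. First, every point of $\mathbb A$ within $(d+2)r$ of $P$ lies in $\Delta_n$. Second, $|(\mathbf Tw)_i|\le\frac\theta2\|w\|\min_yT_{iy}$ for $w\in V$. Consequently,
$$z\in\Delta_n,\quad w\in V,\quad\|w\|\le1/\theta\quad\Longrightarrow\quad z\pm w\in\Omega.\tag{3}$$

*The invariant.* After $j$ queries, let $\Sigma_j\subseteq P$ be the set consistent with the answers. We maintain a function $F_j:\Omega\to[0,\infty)$, equal to a nonnegative multiple of $G$ plus an affine function, such that
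$$\operatorname{dist}\big(p,\{F_j\le\tfrac23\}\big)\le jr\qquad\text{for all }p\in\Sigma_j.\tag{4}$$
Start with $\Sigma_0=P$ and $F_0=0$.

*Stage $j$, for $0\le j\le d$.* Choose $p_j\in\Sigma_j$. Since $F_j$ is continuous and $N$ is nowhere dense, (4) gives a point $z_j\notin N$ with
$$F_j(z_j)<1,\qquad\|z_j-p_j\|\le(j+\tfrac12)r.$$
In particular, $z_j\in\Delta_n$. Let $B_j\ge0$ be $G$ minus a supporting affine function at $z_j$. For $t>0$, define the convex set
$$E_j(t)=\{z\in\Omega:F_j(z)+tB_j(z)\le2\}.$$
It contains $z_j$ and shrinks as $t$ grows. Call $t$ *good* if every point of $\Sigma_j$ has distance at most $(j+1)r$ from $E_j(t)$. All small $t$ are good, by (4) and because $B_j$ is bounded on $\Delta_n$.

*Case 1: every $t$ is good.* We stop, padding the plan with zero queries. By compactness, every point of $\Sigma_j$ is within $(j+1)r$ of the convex set $Z=\{B_j=0\}$.

The set $Z\setminus N$ is dense in $Z$. Indeed, the polynomial defining $N$ is nonzero at $z_j\in Z$, so it has finitely many zeros on each segment from $z_j$. Hence every point of $\Sigma_j$ is within $(d+2)r$ of a point of $Z\setminus N$, and that point lies in $\Delta_n$.

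Choose a point of $\operatorname{ri}Z$ and a sequence $(u_m)$ whose conditional regret there tends to zero. The functions $R(u_m,\cdot)$ are affine and nonnegative on $Z$. They therefore tend to zero everywhere on $Z$. The cell $\Sigma_j$ has the required property.

*Case 2: some $t$ is not good.* Choose $t_j$ such that $t_j$ is good and $2t_j$ is not. Some $p_j^*\in\Sigma_j$ is then farther than $(j+1)r$ from $E_j(2t_j)$. By separation, there is $c_j$ with $\|c_j\|_\infty\le1$ and
$$\langle c_j,p_j^*-z\rangle\ge(j+1)r\qquad\text{for all }z\in E_j(2t_j).\tag{5}$$
Query $c_j$, and set $F_{j+1}=(F_j+t_jB_j)/3$. Then $\{F_{j+1}\le\frac23\}=E_j(t_j)$, so (4) is preserved.

*The plan stops after at most $d$ queries.* Suppose instead that Case 2 occurs at all stages $0,\dots,d$. Put $v_j=p_j^*-p_j\in V$, so that $\|v_j\|\le2$. Both $p_j^*$ and $p_j$ lie in $\Sigma_j$, and (5) applies to $z_j$. This gives
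$$\langle c_i,v_j\rangle=0\quad(i<j),\qquad\langle c_j,v_j\rangle\ge r/2.\tag{6}$$
Thus $v_0,\dots,v_d$ are linearly independent.

Since $t_d$ is good, there is $z\in\Delta_n$ with $F_{d+1}(z)\le\frac23$. By Lemma 12, a subspace flat at $z$ contains a vector $w=\sum_ja_jv_j$ with $\max_j|a_j|=1$. Put $\Lambda=1/(2(d+1)\theta)$ and $z^\pm=z\pm\Lambda w$. By (3), $z^\pm\in\Omega$.

The function $F_{d+1}$ is nonnegative and inherits the identity (2) from $G$. So $F_{d+1}(z^\pm)\le\frac43$. Since $F_i\le3F_{i+1}$ for every $i$,
$$(F_j+2t_jB_j)(z^\pm)\le6F_{j+1}(z^\pm)\le M:=8\cdot3^d\qquad(0\le j\le d).$$
The convex function on the left is less than $1$ at $z_j$. Hence $z_j+(z^\pm-z_j)/M\in E_j(2t_j)$, and (5) gives
$$\langle c_j,z^\pm-z_j\rangle\le M\langle c_j,p_j^*-z_j\rangle\le2M.$$
Using both signs and $\|z-z_j\|\le2$, we obtain
$$|\langle c_j,w\rangle|\le\kappa:=(2M+2)/\Lambda\le12(d+1)3^{d+1}\theta.$$

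Put $s_j=\kappa+2\sum_{i<j}|a_i|$. By (6), $\frac r2|a_j|\le s_j$, so $s_{j+1}\le(1+4/r)s_j\le(5/r)s_j$. Since some $|a_j|=1$,
$$2\le s_{d+1}\le(5/r)^{d+1}\kappa\le12(d+1)(0.15)^{d+1}<2.$$
This is a contradiction. ∎

**Proof of Theorem 7.** The upper bound is Theorem 5. For the lower bound, fix $\phi$ and $N$, and put
$$r=\frac{\sigma(1/n-\pi_0)}{d+2},\qquad p^\circ=(1-\sigma)p+\frac\sigma n\mathbf 1,\qquad P=\{p^\circ:p\in\Delta_n\}.$$
Theorem 6 gives a plan on $P$. Linear queries to $p$ and to $p^\circ$ are equivalent, so it is also a plan on $\Delta_n$. Let $\tau$ be its transcript.

Take any $D$ on a finite instance space. Form $D'$ by replacing each $\eta(x)$ with the point $z(x)\notin N$ that Theorem 6 provides for $\eta(x)^\circ$. Then $\|z(x)-\eta(x)\|\le3\sigma$. The new priors are at least $(1-\sigma)\pi_0+\sigma/n-(d+2)r=\pi_0$.

Let $f_m(x)$ be the $m$-th term of the sequence attached to the cell of $\eta(x)$. This is a minimizing sequence for $D'$, and each $f_m$ is a function of $\tau\circ\eta$. Hence
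$$\operatorname{gap}_{D'}(f_m)\ge\operatorname{gap}_{D'}(\tau\circ\eta)\ge\operatorname{gap}_D(\tau\circ\eta)-2\omega(3\sigma).$$
The supremum of the right side over $D$ is at least $Q_d(\psi)-2\omega(3\sigma)$. This proves the quantitative bound. Symmetric noise has arbitrarily small contrast, so letting $\sigma\to0$ proves the equality. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 8.** One direction is Theorem 5. For the other, suppose $Q_d(\mathbf L)>0$, and put $\mathbf M_t=(1-t)p_0\mathbf 1^\top+t\mathbf I$ for $0<t<1$.

Replacing $\eta$ by $\mathbf M_t\eta$ multiplies the regret of every classifier by $t$. The noisy distribution of $\mathbf M_t\eta$ under $\mathbf T$ equals that of $\eta$ under $\mathbf T\mathbf M_t$. Preimages of negligible sets under $\mathbf M_t$ are negligible. Therefore
$$S_d(\mathbf L,\mathbf T)\ge t\,S_d(\mathbf L,\mathbf T\mathbf M_t).$$
The matrix $\mathbf T\mathbf M_t$ is invertible, with entries $(1-t)(\mathbf Tp_0)_i+tT_{iy}$. Its contrast tends to zero with $t$. By Theorem 7, the right side is positive for small $t$. ∎

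**Proof of Theorem 9.**

*Flats preserve ties.* Define $G_a$ like $G$, with the infimum restricted to outputs decoded as $a$. This set of outputs is nonempty, by calibration at a point where $a$ is uniquely optimal. So $G_a$ is finite, convex and continuous on $\Omega$, and $G=\max_aG_a$.

Calibration gives $G_a(p)<G(p)$ for $a\notin\operatorname{opt}(p)$. Thus $G_a=G$ wherever $a$ is uniquely optimal. By convexity, such points are dense among the points where $a$ is optimal. Hence
$$\operatorname{opt}(p)=\{a:G_a(p)=G(p)\}\qquad(p\in\Delta_n).$$
Let $K$ be flat at $p$, let $w\in K$ with $p\pm w\in\Omega$, and let $a\in\operatorname{opt}(p)$. Then
$$G_a(p+w)+G_a(p-w)\ge2G(p)=G(p+w)+G(p-w).$$
Since $G_a\le G$, it follows that
$$\operatorname{opt}(p)\subseteq\operatorname{opt}(p+w)\qquad\text{if }p+w\in\Delta_n.\tag{7}$$

*Induction along the chain.* Let $P_j=\{p\in\Delta_n:\operatorname{opt}(p)\supseteq\operatorname{opt}(p_j)\}$, and let $W_j$ be the span of $P_j-P_j$. The convex sets $P_j$ increase with $j$. We prove the following by downward induction: every $p\in\operatorname{ri}P_j$ has a flat subspace $K$ of dimension $\max(n-1-d,0)$ with
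$$\dim(K+W_j)\le n-1-(h-j).\tag{8}$$
For $j=h$ this is Lemma 12.

Assume the claim for $j$, and let $p\in\operatorname{ri}P_{j-1}$. Approach $p$ by points of $\operatorname{ri}P_j$, and pass to a subsequence along which their subspaces converge to some $K$. Since $\Omega$ is open and $G$ is continuous, $K$ is flat at $p$. Rank is lower semicontinuous, so $K$ satisfies (8).

It remains to show that $p_j-p\in W_j$ does not lie in $K+W_{j-1}$. Suppose $p_j-p=w+v$ with $w\in K$ and $v\in W_{j-1}$. For small $t>0$, the point $p'=p-\frac t{1-t}v$ lies in $P_{j-1}$, and
$$p+tw=(1-t)p'+tp_j\in\Delta_n.$$
Take $a\in\operatorname{opt}(p_{j-1})\setminus\operatorname{opt}(p_j)$ and $a'\in\operatorname{opt}(p_j)$. They tie at $p'$, and $a$ is strictly worse at $p_j$. So $a$ is optimal at $p$ but not at $p+tw$, contradicting (7).

Therefore $\dim(K+W_{j-1})<\dim(K+W_j)$, which completes the induction. At $j=0$, (8) gives $n-1-d\le n-1-h$. ∎

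**Proof of Theorem 10.** Put $\xi_i=\sum_{y\le i}p_y-\frac12$. The simplex corresponds to nondecreasing sequences with $\xi_0=-\frac12$ and $\xi_n=\frac12$, and $\langle p,\ell_{i+1}-\ell_i\rangle=2\xi_i$.

(b) The points $p_j=(e_1+e_{n-j})/2$ have $\operatorname{opt}(p_j)=[n-j]$ for $0\le j\le n-1$. Theorem 9 gives $d\ge n-1$. Conversely, the squared loss for the first $n-1$ noisy class probabilities is calibrated, with the decoder that applies $\mathbf T^{-1}$ and minimizes the estimated risk.

(a) Binary search on the signs of the $\xi_i$ finds a median with $\lceil\log_2n\rceil$ queries. By Theorem 8, it remains to show that $Q_d>0$ when $2^d<n$. We give an adversary whose constants depend only on $n$ and $d$.

View each query as a linear form in $\xi_1,\dots,\xi_{n-1}$. Subtract multiples of earlier queries so that it vanishes at their pivots. If the result is nonzero, choose a coefficient of largest absolute value as its pivot, and scale that coefficient to $1$. Put $C=n2^d$. By back substitution, any change of at most $s$ in each nonpivot coordinate can be offset by changes of at most $Cs$ at the pivots, preserving all answers.

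After $j$ queries, the adversary holds an interval $I_j\subseteq[n-1]$ and a point $\xi$ consistent with its answers, such that:

- $I_j$ contains no pivot, and $|I_j|+1\ge n/2^j$;
- $\xi$ vanishes on $I_j$;
- $\xi_{i+1}-\xi_i\ge\gamma_j$ unless both $i$ and $i+1$ lie in $I_j$.

Here $\gamma_0=\frac12$ and $\gamma_{j+1}=\gamma_j/(4Cn)$. Initially $I_0=[n-1]$.

If the next query has no pivot in $I_j$, keep $I_j$ and $\xi$. Otherwise let $I_{j+1}$ be the longer part of $I_j$ on one side of the pivot. Then $|I_{j+1}|+1\ge(|I_j|+1)/2>1$. For $i\in I_j$, set $\xi_i$ to $\gamma_{j+1}$ times the signed distance from $I_{j+1}$ to $i$, and offset this change at the earlier pivots. No coordinate moves by more than $\gamma_j/4$, so the invariant is preserved. In both cases, answer the query at the current point.

At the end, $I_d$ contains some index $i$. Put $s=\gamma_d/(4C)$. Shifting $\xi$ on $I_d$ by $\pm s$, and offsetting at the pivots, gives two points of the simplex with the same transcript. At one, every prediction above $i$ has regret at least $2s$. At the other, every prediction at most $i$ does. Giving each point mass $\frac12$ shows that $Q_d\ge s>0$. ∎

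### A.4 Proofs for Section 6

**Proof of Theorem 11.** By Theorem 7, it suffices to bound $Q_d$. Note that $Q_{n-1}=0$.

*(a) Upper bound.* Fix $\alpha\in(0,1)$, and call $y$ *heavy* if $p_y\ge\alpha$. We find all heavy labels and their probabilities. Maintain disjoint intervals of labels that contain all heavy labels, each of known mass at least $\alpha$. There are at most $1/\alpha$ of them. Start with $[n]$.

In one round, process each interval $I$ of length $l=\max I-\min I\ge1$ as follows. Query its conditional mean $v$. Then query the mass $\mu_-$ of its labels at most $v$, and let $\mu_+$ be its remaining mass. We have
$$\sum_{y\in I,\,y\le v}p_y(v-y)=\sum_{y\in I,\,y>v}p_y(y-v)\le l\min(\mu_-,\mu_+).$$
So the heavy labels of $I$ lie in
$$I\cap[v-l\mu_+/\alpha,\;v]\qquad\text{or}\qquad I\cap(v,\;v+l\mu_-/\alpha].$$
Query the masses of these two intervals, and keep those of mass at least $\alpha$.

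Along a chain of nested intervals, each round multiplies the length by at most $\mu/\alpha$, where $\mu$ is the mass on the opposite side. These opposite sides are disjoint, so their masses sum to at most $1$. By the AM–GM inequality, the length after $t$ rounds is at most $n(\alpha t)^{-t}$. Thus only singletons remain after $(1+o(1))\log n/\log\log n$ rounds. Each round uses at most $4/\alpha$ queries.

Let $\hat\eta$ agree with $\eta$ on heavy labels and vanish elsewhere. It is a function of the transcript. Given any classifier $h$, let $g$ be the conditional expectation of $h(X)$ given the transcript. The confusion matrices of $g$ and $h$ have the same row and column sums, and
$$C_{yy}[g]\ge\mathbf E[g_y\hat\eta_y]=\mathbf E[h_y\hat\eta_y]\ge C_{yy}[h]-\alpha\,\mathbf Eh_y.$$
The 0-1 loss therefore increases by at most $\alpha$. The Micro $F_1$ denominator is unchanged and is at least $(n-1)\pi_0\ge\frac14$, so that loss increases by at most $8\alpha$. Recall $y$ decreases by at most $\min(1,2n\alpha\mathbf Eh_y)$, so the Q-mean loss increases by at most $\sqrt{2\alpha}$. Take $\alpha=\epsilon^2/8$.

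*(a) Lower bound.* Fix $\delta>0$ and a plan with $d\le(1-\delta)\log n/\log\log n$. Put $B=2\lceil\log n\rceil$ and $\beta=2d/B=o(1)$.

We claim that any set of $B^{d+1}$ labels contains $B$ labels $y$ with points $p^y$ in a common cell and $p^y_y\ge1-\beta$. Start with $p^y=e_y$. If the next query is constant on the current consistent set, change nothing. Otherwise, divide its range on that set into $B$ equal intervals. Keep the labels whose answers fall in the most populated interval, which is at least a $1/B$ fraction.

By symmetry, assume that this interval lies in the lower half of the range. Mix each retained $p^y$ with a consistent point that maximizes the query, so that its answer becomes the upper endpoint of the interval. The mixing weight is at most $2/B$. Repeating this $d$ times proves the claim.

Extract such groups until fewer than $B^{d+1}=o(n)$ labels remain, and put $p^y=e_y$ for those. Let $D$ be uniform on $n$ instances with class probabilities $p^y$. For large $n$, its priors are at least $(1-\beta)/n\ge\pi_0$.

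Predicting $y$ on instance $y$ gives $C_{yy}\ge(1-\beta)/n$. Its accuracy and Micro $F_1$ score are $1-o(1)$. By Jensen's inequality its mean recall is at least $1-\beta$, so its Q-mean loss is at most $\sqrt\beta$.

Any function of the transcript has accuracy at most $\beta+1/B+B^{d+1}/n=o(1)$. Its mean recall is at most twice its accuracy, and its Micro $F_1$ score is at most eight times its accuracy. Hence $Q_d\to1$ for all three measures.

*A fact used in (b) and (c).* The intersection of a simplex with $d$ affine equations is a polytope whose vertices have at most $d+1$ nonzero coordinates. Every point of that polytope is the mean of a random vertex. We may assume $d\ge1$.

*(b)* Suppose $d=n^{o(1)}$. Let $S$ be a set of $K=\lceil n/\sqrt{\log n\,\log(d+1)}\rceil$ labels. Write the uniform distribution on $S$ as a mixture of points in its own cell, each supported on at most $d+1$ labels of $S$. Give this mixture total mass $K/n$. Give each other label $y$ an instance with mass $1/n$ and class probabilities $e_y$. The priors are uniform.

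Predicting uniformly on the support gives a G-mean score of at least $(d+1)^{-K/n}\to1$. For a function of the transcript, the recalls on $S$ sum to at most $1$. Its score is therefore at most $K^{-K/n}\to0$. So $Q_d\to1$ along every sequence with $d=n^{o(1)}$, which proves (b).

*(c)* Suppose $d=o(n)$. Choose $K$ with $K^2/n\to\infty$ and $dK^2/n^2\to0$. For each label $y$, write $\mathbf 1/n$ as the mean of a random $q\in\Delta_n$ with at most $d+1$ nonzero coordinates, such that $(e_y+q)/2$ always has the transcript of $(e_y+\mathbf 1/n)/2$.

For a set $S$ of $K$ labels, define $D_S$ as follows. Draw $y$ uniformly outside $S$, draw the corresponding $q$, and use the class probabilities $(e_y+q)/2$. All priors are at least $1/(2n)$.

The transcript depends only on $y$. For $a\in S$, the event $\{Y=a\}$ is independent of $y$. Thus any function of the transcript has recalls on $S$ summing to at most $1$, and its H-mean score is at most $n/K^2\to0$.

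Now fix $s\in(0,1)$. Consider the classifier that predicts $y$ with probability $1-s$, and otherwise predicts uniformly from $S\cap\operatorname{supp}q$ (arbitrarily if this set is empty). Its recalls outside $S$ are at least $(1-s)/2$. For $a\in S$, Jensen's inequality gives
$$1/r_a\le\mathbf E\big[\,|S\cap\operatorname{supp}q|\ \big|\ Y=a\big]/s.$$
Average this over a uniformly random $S$ and a uniformly random $a\in S$. Given $a$ and $y$, the law of $q$ does not depend on $S$, and each other label belongs to $S$ with probability $(K-1)/(n-2)$. Hence some $S$ satisfies
$$\sum_{a=1}^n\frac1{r_a}\le\frac{2n}{1-s}+\frac Ks\Big(1+\frac{dK}{n-2}\Big)=\frac{2n}{1-s}+o(n).$$
Since $s$ is arbitrary, $\liminf Q_d\ge\frac12$ along every sequence with $d=o(n)$. This proves (c). ∎
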